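# Global solution of the minimax constant group delay problem

Claude

*Autonomous unpublished manuscript*

We study the best uniform approximation of a prescribed constant $\tau$ by the group delay of a stable all-pole or all-pass network of order $n$. For an analog network on one frequency interval, this nonconvex problem has exactly one stationary point in the space of coefficients, for every $n$ and every $\tau>0$. That point is the global optimum, and a semidefinite relaxation recovers it exactly. The same holds on any compact set of more than $n$ frequencies if the upper tolerance is imposed on the whole axis. For digital all-pass filters with $\tau>n$, these results hold among designs no worse than the pure $n$-sample delay.

For the analog problem on an interval we also determine, up to a factor of order $\log^2(n+1)$, when the optimum has equal ripples. It does when its relative error is at most $c/(n\log^2(n+1))$, with $c>0$ an absolute constant. It does not when that error is at least $20/n$.

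*Key words:* Minimax Optimization, Global Optimality, Group Delay, Semidefinite Programming, Equal-Ripple Approximation.

## 1. Introduction

The constant group delay problem is

$$\underset{z_1,\dots,z_n}{\text{minimize}}\ \max_{a\le x\le b}|f(x)-\tau|,\qquad f(x)=\sum_{k=1}^n\frac{\operatorname{Im}z_k}{|x-z_k|^2},\quad \operatorname{Im}z_k>0. \tag{1}$$

Here $x$ is the frequency and $f$ is the delay of the stable all-pole network with poles $iz_k$. The all-pass network with the same poles has delay $2f$.

Charalambous [4] treats group delay design by a least $p$th method with multipliers. The convergence theory of the multiplier iteration is local, so it cannot tell whether a different start would give a better network. We settle this question for a constant target, and the Kuhn–Tucker multipliers themselves supply the proof.

Problem (1) is classical. Its maximally flat counterpart is solved by Bessel polynomials [13]. Equal-ripple designs were computed by Ulbrich and Piloty [15] and Abele [1], and in the digital case by Thiran [14]. The tangent spaces of the delay functions need not be Haar spaces, however, so Chebyshev's alternation theory does not apply. Deczky [8] pointed out that equal-ripple and minimax delay approximations can differ.

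The closest optimality theorems known to us concern other families. Jawecki and Singh [10] prove uniqueness and equioscillation for the *phase* of an all-pass function, of which the delay is the derivative. Danchenko and Kondakova [7] and Komarov [11] give alternation criteria for logarithmic derivatives of real polynomials, under restrictions on the constant or on the poles. We know of no earlier proof that (1) has a unique solution for general $n$ and $\tau$.

Theorem 1 shows that (1) has a unique stationary point, and gives the multiband and digital versions under the assumptions of Section 2.2. Theorem 2 gives the exact convex formulation. Theorem 3 shows that the equal-ripple rule is right for small errors and wrong, at any fixed relative error, for all high orders.

## 2. Notations and assumptions

### 2.1. Notations

$\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. Values at $\infty$ are limits.

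$\mathcal Q$ is the open set of monic real polynomials of degree $2n$ that are positive on $\mathbb R$. Each $Q\in\mathcal Q$ equals $|E_Q|^2$ for a unique $E_Q=\prod(x-z_k)$ with all $\operatorname{Im}z_k>0$. We use the coefficients of $Q$ as design variables. Where the poles are distinct, they are locally equivalent coordinates.

$T=\sigma f$ is the delay, with two choices of $\sigma$:

- In the *analog case*, $\sigma=1$, so that $T(\infty)=0$.
- In the *digital case*, $\sigma=1+x^2$ and $x=\tan(\omega/2)$. Then $T=\sum_k(1-|a_k|^2)/|e^{i\omega}-a_k|^2$ is the delay of a stable digital all-pass filter with poles $a_k$. Its mean over $\omega$ is $n$.

For any complex polynomial $E\ne0$ of degree at most $n$, put

$$N_E=\sigma\operatorname{Im}(E'\overline E),\qquad T_E=\frac{N_E}{|E|^2}=\sigma\sum_{E(z)=0}\frac{\operatorname{Im}z}{|x-z|^2}.$$

This includes unstable networks and networks of lower order. Note that $\operatorname{Im}(E'\overline E)$ has degree at most $2n-2$.

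$\mathcal R=\{P/Q: P\text{ real},\ \deg P\le2n\}$, where $Q$ is the design under discussion.

$D$ is the operator

$$D\phi(x)=\frac1\pi\,\mathrm{p.v.}\int_{\mathbb R}\frac{\phi(x)-\phi(t)}{(x-t)^2}\,dt .$$

It is the outward normal derivative of the Poisson extension of $\phi$ to the upper half-plane. In the digital case $\frac\sigma2D$ is the same operator on the circle, with kernel $1/(4\pi\sin^2\frac{\omega-\omega'}2)$, and $\infty$ is an ordinary point.

For sets $X\subset Y$, the objective function is

$$F(Q)=\max\Big\{\max_X(\tau-T),\ \max_Y(T-\tau)\Big\}. \tag{2}$$

$F(E)$ is defined in the same way from $T_E$. We write

$$\epsilon=F(Q),\qquad m=\tau-\epsilon,\qquad M=\tau+\epsilon .$$

$Q$ is *stationary* if there are finitely many distinct *nodes* $x_j$, signs $s_j$ and multipliers $u_j>0$ such that

$$\sum_j u_j=1,\qquad \sum_j u_js_j\nabla_QT(x_j)=0, \tag{3}$$

and each node is either *lower* ($s_j=-1$, $x_j\in X$, $T(x_j)=m$) or *upper* ($s_j=1$, $x_j\in Y$, $T(x_j)=M$). Every local minimum of $F$ is stationary [9].

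### 2.2. Assumptions

We assume $\tau>0$ in the analog case and $\tau>n$ in the digital case. We also assume one of the following.

**(A)** $X=Y=[a,b]$ with $a<b$.

**(B)** $X\subset\mathbb R$ is compact and has more than $n$ points, and $Y=\widehat{\mathbb R}$.

Problem (1) is the analog case of (A).

A constant $T$ occurs only in the digital case, and then $T\equiv n<\tau$. It follows that $\epsilon>0$. Indeed, $\epsilon=0$ would give the numerator of $T-\tau$ more than $n$ double zeros, so that $T\equiv\tau$.

## 3. The delay as a function of the squared amplitude

**Lemma 1.** *Let $Q\in\mathcal Q$ and $R\in\mathcal R$.*

(a) *$T=-\frac\sigma2D\log Q$. The derivative of $T$ along $Q(1+tR)$ at $t=0$ is $-\frac\sigma2DR$.*

(b) *$\{DR:R\in\mathcal R\}=\{R':R\in\mathcal R\}$.*

(c) *$TR-\frac\sigma2DR\in\mathcal R$. In particular, $T\in\mathcal R$.*

**Proof.** (a) The Poisson extension of $\log|x-z_k|$ is $\log|w-\bar z_k|$. Its outward normal derivative is $-\operatorname{Im}z_k/|x-z_k|^2$. Sum over $k$, and then differentiate $D\log(1+tR)$ with respect to $t$.

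(b) The elements of $\mathcal R$ are the functions $R=c+h+\bar h$, with $c$ real and $h$ a proper fraction with denominator $E_Q$. Since $h$ is analytic in the lower half-plane, $DR=(ih+\overline{ih})'$. As $h$ runs through all such fractions, so does $ih$.

(c) For every positive polynomial $Q$ of degree $2n$, the product $TQ$ is a polynomial of degree at most $2n$. Hence so is its derivative along $Q(1+tR)$, which is $Q(TR-\frac\sigma2DR)$. ∎

The cancellation of double poles in (c) is the one behind the pole expansions of the Benjamin–Ono equation [5].

The next lemma says that $TQ$ is a concave function of $Q$ at each frequency. It is a case of the convexity inequality of Córdoba and Córdoba [6], and is related to the minimum energy-delay property of minimum-phase factors.

**Lemma 2.** *Let $Q\in\mathcal Q$, let $E\ne0$ have degree at most $n$, and put $q=|E|^2/Q$. Then*

$$B_E=q\,(T-T_E)-\tfrac\sigma2Dq$$

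*is a nonnegative element of $\mathcal R$. It vanishes identically only if $E$ is a constant multiple of $E_Q$.*

**Proof.** Since $qT_E=N_E/Q\in\mathcal R$, Lemma 1(c) gives $B_E\in\mathcal R$.

Suppose first that $E$ has degree $n$ and no real zero. Reflecting its lower zeros into the upper half-plane preserves $|E|$ and increases the delay. Thus $T_E\le T-\frac\sigma2D\log q$, and

$$B_E(x)\ge\frac{\sigma(x)}{2\pi}\int\frac{q(t)-q(x)-q(x)\log\big(q(t)/q(x)\big)}{(x-t)^2}\,dt. \tag{4}$$

The integrand is nonnegative, and $B_E(x)$ is continuous in the coefficients of $E$. By Fatou's lemma, (4) therefore holds for every $E$ at all points where $E(x)\ne0$. Hence $B_E\ge0$.

If $B_E\equiv0$, then (4) makes $q$ constant, and then $T_E=T$. So $E$ has no zero in the lower half-plane and is a multiple of $E_Q$. ∎

## 4. The multiplier functional

For a stationary point $Q$, define

$$\ell(R)=-\sum_ju_js_jR(x_j)=\sum_{\rm lower}u_jR(x_j)-\sum_{\rm upper}u_jR(x_j).$$

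By Lemma 1, condition (3) says that

$$\ell(\sigma DR)=\ell(\sigma R')=0\qquad\text{for all }R\in\mathcal R. \tag{5}$$

### 4.1. An illustrative example

By Lemma 2, a lower bound on the delay is a convex constraint on $Q$, while an upper bound has the opposite curvature. A stationary point will be globally optimal if the lower nodes outweigh the upper ones, in the sense that $\ell$ is positive on the nonnegative elements of $\mathcal R$.

Take problem (1) with $n=1$, the band $[-1,1]$ and $\tau<3/4$. Let $Q=x^2+y^2$, where $y>1$ solves $2\tau=1/y+y/(1+y^2)$. There is an upper node at $0$ with weight $u_+$, and there are lower nodes at $\pm1$, each with weight $u_-/2$. Condition (3) reads $u_+/y^2=u_-(y^2-1)/(1+y^2)^2$. Therefore

$$\ell\Big(\frac{(\alpha+\beta x)^2}{Q}\Big)=u_-\Big(\frac{2\alpha^2}{(1+y^2)^2}+\frac{\beta^2}{1+y^2}\Big).$$

This is positive, although $u_+$ and $u_-$ are nearly equal for large $y$. A maximum principle gives the same conclusion for every order.

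### 4.2. Positivity

Define

$$\mathcal A\phi=(M-T)\phi+\tfrac\sigma2D\phi .$$

Because $M$ is a constant, Lemma 1(c) shows that $\mathcal A$ maps $\mathcal R$ into itself.

**Lemma 3.** *Suppose $T\le M$ on $\widehat{\mathbb R}$. Then $\mathcal A$ is invertible on $\mathcal R$. If $B\in\mathcal R$ is nonnegative and not identically zero, then $\mathcal A^{-1}B>0$ on $\mathbb R$.*

**Proof.** We claim that $R\in\mathcal R$ and $\mathcal AR\ge0$ imply $R\equiv0$ or $R>0$ on $\mathbb R$. For constant $R$ this follows from $T\not\equiv M$.

Let $R$ be nonconstant with $R\le0$ somewhere on $\mathbb R$. Choose a point $x_0\in\widehat{\mathbb R}$ where $R$ is least, finite if possible. If $x_0$ is finite, or in the digital case, then $\sigma DR<0$ and $(M-T)R\le0$ at $x_0$. Otherwise $R(\infty)<0$ and $\mathcal AR(\infty)=MR(\infty)<0$. Both cases contradict $\mathcal AR\ge0$.

Applied to $R$ and $-R$, the claim shows that $\mathcal A$ is injective, hence invertible. The last assertion is then the claim itself. ∎

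**Lemma 4.** *Let $Q$ be stationary, with $T\le M$ on $\widehat{\mathbb R}$. Then $\ell(B)>0$ for every nonnegative $B\in\mathcal R\setminus\{0\}$. There are at least $n+1$ lower nodes.*

**Proof.** The function $M-T$ equals $0$ at upper nodes and $2\epsilon$ at lower nodes. By (5),

$$\ell(\mathcal AR)=2\epsilon\sum_{\rm lower}u_jR(x_j)\qquad(R\in\mathcal R). \tag{6}$$

If there were no lower node, $\ell$ would vanish on $\mathcal A\mathcal R=\mathcal R$, although $\ell(1)=-1$. So a lower node exists. Taking $R=\mathcal A^{-1}B$ in (6) and using Lemma 3 gives $\ell(B)>0$.

If there were at most $n$ lower nodes, then $B=\prod_{\rm lower}(x-x_j)^2/Q$ would belong to $\mathcal R$ and satisfy $\ell(B)\le0$. ∎

Under (B) the hypothesis $T\le M$ is automatic. Under (A) we shall deduce it from stationarity.

**Lemma 5.** *Let $X=[a,b]$, let $Q$ be stationary under (A) or (B), and let $T$ be nonconstant. Then $T(y)\notin[m,M]$ for all $y\in\widehat{\mathbb R}\setminus[a,b]$.*

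**Proof.** At every node other than $a$ and $b$ we have $\sigma T'=0$. Put $\kappa=u_js_j\sigma(b)T'(b)$ if $b=x_j$ is a node, and $\kappa=0$ otherwise. By (5) with $R=T$, the corresponding quantity at $a$ is $-\kappa$.

For real $y$ that is not a node, apply (5) to $R(x)=(T(x)-T(y))/(x-y)\in\mathcal R$. The result is

$$\sum_ju_j\,\frac{\sigma(x_j)}{(x_j-y)^2}\;s_j\big(T(x_j)-T(y)\big)=\frac{\kappa\,(b-a)}{(b-y)(y-a)}. \tag{7}$$

The left side is nonnegative when $m\le T(y)\le M$, and positive when both inequalities are strict. Choosing such a $y$ in $(a,b)$ gives $\kappa>0$.

Outside $[a,b]$ the right side is negative. This proves the assertion for finite $y$ that are not nodes. If $\infty$ is not a node, multiply (7) by $y^2$ and let $y\to\infty$. Finally, a node outside $[a,b]$ would be an upper node under (B). All nearby points would then satisfy $m\le T\le M$, which has just been excluded. ∎

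## 5. Global results

**Theorem 1.** *Under the assumptions of Section 2.2, $F$ has a unique minimizer $Q^*\in\mathcal Q$. Moreover:*

(a) *$F(E)>F(Q^*)$ for every $E\neq0$ of degree at most $n$, stable or not, that is not a multiple of $E_{Q^*}$.*

(b) *Under (B), and in the analog case of (A), $Q^*$ is the only stationary point.*

(c) *In the digital case of (A), $Q^*$ is the only stationary point with $F\le\tau-n$.*

**Proof.** *Step 1: a stationary point with $T\le M$ on $\widehat{\mathbb R}$ has property (a).* Let $E$ not be a multiple of $E_Q$. Lemmas 2 and 4 give $\ell(B_E)>0$. By (5) and the relation $s_j(T(x_j)-\tau)=\epsilon$, this reads

$$\sum_ju_j\frac{|E(x_j)|^2}{Q(x_j)}\Big[s_j\big(T_E(x_j)-\tau\big)-\epsilon\Big]>0. \tag{8}$$

Some bracket is positive, so $F(E)>\epsilon$. In particular, there is at most one such stationary point.

*Step 2: existence under (B).* Along a minimizing sequence, $T$ is uniformly bounded. In the digital case this keeps the poles in a compact subset of the unit disc, so a minimizer exists.

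In the analog case $\operatorname{Im}z_k\ge1/\max T$. Along a subsequence, $k$ of the zeros converge in the upper half-plane and the others tend to infinity. The latter contribute terms that tend to zero locally uniformly. We obtain a design $Q_k$ of order $k$ with $F(Q_k)\le\inf_{\mathcal Q}F$. A design with small positive delay has $F<\tau$, so $k\ge1$.

Adding a zero at $i/t$ adds $t/(1+t^2x^2)$ to the delay, and this tends to zero uniformly as $t\downarrow0$. Thus every design of lower order is a limit of designs of order $n$, and $Q_k$ is optimal among stable designs of order at most $n$.

Suppose $k<n$. The added term is at most $t$ everywhere and equals $t+O(t^3)$ on $X$. Hence, for a suitable constant $C$, the pair $(Q_k,0)$ minimizes

$$\max\Big\{\max_X(\tau-T-t),\ \max_Y(T+t-\tau)\Big\}+Ct^3$$

over designs of order $k$ and $t\ge0$. The Kuhn–Tucker conditions give multipliers that satisfy (3) at order $k$ and also $\sum u_js_j\ge0$. Thus $\ell(1)\le0$, contrary to Lemma 4 at order $k$. So $k=n$. Together with Step 1, this proves the theorem under (B).

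*Step 3: case (A).* Let $Q^*$ be the minimizer for $X=[a,b]$ and $Y=\widehat{\mathbb R}$. It has no node outside $[a,b]$. This follows from Lemma 5 if $T$ is nonconstant, and from the absence of upper nodes if $T\equiv n$. So $Q^*$ is stationary under (A), with the same $\epsilon$, and Step 1 gives (a). In the digital case $F(Q^*)\le\tau-n$, since $T\equiv n$ attains that value.

Now let $Q$ be any stationary point under (A), with $m\ge n$ in the digital case. By Step 1, it suffices to show that $T\le M$ everywhere. This is clear for constant $T$. Otherwise, by Lemma 5, either $T<m$ or $T>M$ throughout the connected set $\widehat{\mathbb R}\setminus[a,b]$. In the analog case the second alternative contradicts $T(\infty)=0$. In the digital case it would make the mean of $T$ exceed $n$. ∎

If $X=-X$, uniqueness makes $Q^*$ even, so the optimal network has real coefficients. Restricting the search to even $Q$ creates no new stationary points. Indeed, after the multipliers are averaged with their reflections, (3) holds in the odd directions as well.

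**Corollary.** *In problem (1), let $Q_r$ be critical points of $\int_a^b|f-\tau|^{p_r}dx$, where $p_r\to\infty$. If they remain in a compact subset of $\mathcal Q$, then $Q_r\to Q^*$.*

**Proof.** Consider the probability measures proportional to $|f_r-\tau|^{p_r-1}dx$. Pass to a subsequence along which these measures and the $Q_r$ converge. The limit measure is supported where the limiting error is extremal, and it satisfies the integral form of (3). Carathéodory's theorem reduces it to finitely many nodes. So the limit of $Q_r$ is stationary, and Theorem 1(b) applies. ∎

### 5.1. An exact convex formulation

Identify $E$ with its vector of coefficients. Both $|E|^2$ and $N_E$ are linear in the Hermitian matrix $G=EE^{\rm H}$. Write $Q_G$ and $N_G$ for their linear extensions to all Hermitian matrices of size $n+1$. For a trial tolerance $\eta$, consider

$$\begin{gathered}G\succeq0,\qquad\operatorname{tr}G=1,\\ N_G\ge(\tau-\eta)Q_G\ \text{ on }X,\qquad N_G\le(\tau+\eta)Q_G\ \text{ on }Y\cap\mathbb R.\end{gathered} \tag{9}$$

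This is the usual semidefinite relaxation of a quadratic problem. It imposes neither a rank condition nor stability.

**Theorem 2.** *Under the assumptions of Section 2.2, system (9) is feasible if and only if $\eta\ge F(Q^*)$. At $\eta=F(Q^*)$ its only solution is the trace-one multiple of $E_{Q^*}E_{Q^*}^{\rm H}$.*

**Proof.** That matrix is feasible for $\eta\ge\epsilon=F(Q^*)$.

Conversely, let $G=\sum_kE_kE_k^{\rm H}$ be feasible with $\eta\le\epsilon$. Add the left sides of (8), taken at $Q^*$, over the polynomials $E_k$. The sum is

$$\sum_ju_j\,\frac{s_j(N_G-\tau Q_G)-\epsilon Q_G}{Q^*}(x_j),$$

which is nonpositive by (9). The contribution of $E_k$ is zero if $E_k$ is a multiple of $E_{Q^*}$, and positive otherwise. Hence every $E_k$ is such a multiple, and then (9) forces $\eta=\epsilon$. ∎

When $X$ is a finite union of intervals and points, (9) is a finite semidefinite feasibility problem [12]. Bisection on $\eta$ therefore finds the optimal error. By compactness and uniqueness, the feasible matrices obtained converge to the matrix of the optimal network.

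## 6. Equal-ripple solutions

We now consider problem (1), normalized by an affine change of frequency so that $[a,b]=[-1,1]$. In this section $Q,f,\epsilon,m,M$ refer to the optimum, and $\delta=\epsilon/\tau$ is its relative error. The optimum is *equal-ripple* if $f-\tau$ takes the values $\pm\epsilon$ alternately at $2n+1$ points of the band.

**Lemma 6.** (a) *We have $0<m\le\pi n/2$ and*

$$f-m=m(1-x^2)\Pi^2/Q, \tag{10}$$

*where $\Pi$ is monic of degree $n-1$ with simple zeros in $(-1,1)$.*

(b) *$Q$ depends continuously on $\tau$. The function $\delta(\tau)$ is continuous and nondecreasing, with range $(0,1)$.*

**Proof.** (a) There are at least $n+1$ lower nodes, so $m>0$. The numerator of $f-m$ has degree $2n$ and leading coefficient $-m$, and interior nodes are double zeros. This forces (10). Also $2m\le\int_{\mathbb R}f=\pi n$.

(b) The optimal value is 1-Lipschitz in $\tau$. As in Step 2 above, optima for $\tau_r\to\tau$ have subsequential limits of order at most $n$, and these are optimal for $\tau$. By Theorem 1(a), every such limit is $Q$.

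For $0<\theta<1$, the delay $\theta f(\theta x)$ approximates $\theta\tau$ with relative error at most $\delta$. This proves monotonicity. Placing all zeros at $in/\tau$ shows that $\delta\to0$ as $\tau\to0$. Part (a) shows that $\delta<1$ and that $\delta\to1$ as $\tau\to\infty$. ∎

Thus the optimum always has $n+1$ equal troughs. It is equal-ripple exactly when $f$ reaches $M$ in each of the $n$ gaps between them.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $n\geq1$:*

(a) *if $\delta\le c/(n\log^2(n+1))$, the solution of (1) is equal-ripple;*

(b) *if $\delta\ge20/n$, it is not.*

Below, $r(x)=\sqrt{1-x^2}$ on $[-1,1]$ and $r=0$ elsewhere. We use the classical identity $Dr=1$ on $(-1,1)$.

### 6.1. Small errors

**Lemma 7.** *There is an absolute constant $c>0$ with the following property. If the optimum is equal-ripple and $\delta\le c/(n\log^2(n+1))$, then every point where $f=M$ is a node of every system (3).*

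**Proof.** We may assume $\delta\le1/2$. Then $m\ge\tau/2$, $M\le3\tau/2$ and $\tau\le\pi n$.

The equal-ripple property gives $M-f=MH^2/Q$, where $H$ is monic of degree $n$ with one zero in each gap. Suppose that a zero $\xi$ of $H$ is not a node. Define

$$R=\frac{\sqrt{mM}}{\epsilon}\,\frac{(1-x^2)\Pi H}{(x-\xi)Q}\in\mathcal R,\qquad v=\mathcal A^{-1}R .$$

Since $R$ vanishes at all nodes, (6) gives

$$\sum_{\rm lower}u_jv(x_j)=0. \tag{11}$$

We shall contradict (11) by constructing a barrier for $v$.

*Bounds for $R$.* We have $R\le0$ for $|x|\ge1$, and

$$|R|=\frac{\sqrt{|1-x^2|\,|f-m|\,(M-f)}}{\epsilon\,|x-\xi|}. \tag{12}$$

Since $\operatorname{Im}z_k\ge1/M$, the partial fraction expansion of $f$ gives $|f''|\le2M^3$ and $|Df|\le Mf$. In particular, $M-f\le M^3(x-\xi)^2$. On the band we also have $(f-m)(M-f)\le\epsilon^2$. Hence

$$|R|\le r\min\{|x-\xi|^{-1},\,9n/\delta\}\qquad\text{on }[-1,1]. \tag{13}$$

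*The inner part of the barrier.* Using the Green function of $D$ on an interval [2], put

$$g(x)=\frac1\pi\int_{-1}^1\operatorname{arsinh}\Big(\frac{r(x)r(t)}{|x-t|}\Big)R(t)\,dt .$$

This function is continuous and vanishes for $|x|\ge1$. On $(-1,1)$ it is smooth and satisfies $Dg=R$.

Use $r(t)^2\le r(x)^2+2|x-t|$, and distinguish whether or not $|x-t|\ge r(x)^2$. This gives

$$\frac{r(t)}{r(x)}\operatorname{arsinh}\frac{r(x)r(t)}{|x-t|}\le3+2\operatorname{arsinh}\frac1{|x-t|}.$$

The integral over $\mathbb R$ of the right side, restricted to $|x-t|\le 2$, against $\min\{|t-\xi|^{-1},9n/\delta\}$ is largest when $x=\xi$. So (13) yields

$$|g|\le Kr,\qquad K=C\log^2(9n/\delta),$$

with an absolute constant $C$.

*The outer part of the barrier.* Put $L=8\pi n/\tau\ge8$ and

$$\psi=\frac14-\frac f\tau-\frac{L^2}{L^2+x^2}.$$

Where $\psi>0$, we have $|x|>L$ and $f<\tau/4$. There (12) gives $R\le-\tau/(3\epsilon)$. There also $|D\psi|\le M/4+1/L\le\tau/2$, so that $\mathcal A\psi<\tau$. Thus

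$$\mathcal A\big(-\psi/(3\epsilon)\big)>R\qquad\text{where }\psi>0, \tag{14}$$

including the point $\infty$.

Since $\int f/\tau=L/8$, the positive part $\psi_+$ satisfies

$$\int_{3L}^{4L}\psi_+\ge L\Big(\frac14-\frac1{10}-\frac18\Big)=\frac L{40}.$$

Hence $-D\psi_+\ge1/(1000\pi L)$ on $[-1,1]$.

*Comparison.* Let

$$\phi=2g-2Kr-\psi_+/(3\epsilon).$$

Then $\phi\le-\psi_+/(3\epsilon)\le0$. On $(-1,1)$,

$$\mathcal A\phi\ge R-K-8\epsilon K+\frac1{6000\pi\epsilon L}.$$

Here $\epsilon L=8\pi n\delta$ and $\epsilon\le\pi n\delta$. Therefore $\mathcal A\phi>R$ on $(-1,1)$ as soon as $n\delta\log^2(9n/\delta)$ is below an absolute constant. Our hypothesis ensures this if $c$ is small.

Suppose that $v-\phi$ has a positive maximum at $x_0\in\widehat{\mathbb R}$. Take $\phi_0=\phi$ if $|x_0|<1$, take $\phi_0=-\psi/(3\epsilon)$ if $\psi(x_0)>0$, and take $\phi_0=0$ otherwise. In each case $\phi_0\ge\phi$ with equality at $x_0$, so $v-\phi_0$ has a positive maximum at $x_0$. It follows that

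$$R(x_0)-\mathcal A\phi_0(x_0)=\mathcal A(v-\phi_0)(x_0)\ge0 .$$

The inequality is strict if $|x_0|\ge1$, because $f\le m$ there. In the three cases this contradicts, respectively, $\mathcal A\phi>R$, inequality (14), and $R\le0$. Hence $v\le\phi\le0$.

The point $1$ is a lower node, so (11) now forces $v(1)=0$. Since $v\not\equiv0$, we get $\mathcal Av(1)=\frac12Dv(1)>0$. But $R(1)=0$, a contradiction. ∎

**Proof of Theorem 3(a).** Let $\tau_1$ satisfy the hypothesis. By Lemma 6(b), so does every $\tau\in(0,\tau_1]$. Let $S$ be the set of these $\tau$ for which the optimum is equal-ripple. By continuity, $S$ is closed in $(0,\tau_1]$.

Its complement is also closed. Along a convergent sequence outside $S$, pass to a subsequence for which one fixed gap has no upper node. There are at most $2n+1$ nodes, so we may assume that the nodes and multipliers converge. The limiting system has no upper node in that gap, and by Lemma 7 the limit is not in $S$.

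Finally, $S$ is nonempty. As $\tau\to0$, we have $\operatorname{Im}z_k\ge1/(2\tau)\to\infty$. The functions $(x^kQ(0)/Q)'$, $1\le k\le2n$, then converge with all derivatives on $[-1,1]$ to $kx^{k-1}$. By Rolle's theorem they form a Haar system for small $\tau$. By (5), the signs $s_j$ must then change at least $2n$ times, so $\tau\in S$.

Hence $S=(0,\tau_1]$. ∎

### 6.2. Large errors

**Lemma 8.** *For every $n$ and $\tau$, the optimum satisfies*

$$\int_{-1}^1(f-m)(1-x^2)\,dx\le\frac\pi4 .$$

**Proof.** By Lemma 3, $\mathcal A^{-1}$ preserves the cone of nonnegative functions in $\mathcal R$. The Perron–Frobenius theorem for cones gives $\lambda>0$ and $R_0\in\mathcal R$, positive on $\mathbb R$, with $\mathcal AR_0=\lambda R_0$. By (6),

$$(\lambda-2\epsilon)\,\ell(R_0)=2\epsilon\sum_{\rm upper}u_jR_0(x_j)\ge0 .$$

Since $\ell(R_0)>0$, we obtain $\lambda\ge2\epsilon$. This means $(f-m)R_0\le\frac12DR_0$.

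Multiply by $r^2/R_0$ and integrate. Symmetrize the resulting double integral and use

$$(\alpha-\alpha')\Big(\frac{\beta^2}{\alpha}-\frac{\beta'^2}{\alpha'}\Big)\le(\beta-\beta')^2\qquad(\alpha,\alpha'>0).$$

This gives

$$\int(f-m)r^2\le\frac12\int\frac{r^2}{R_0}DR_0\le\frac12\int r\,Dr=\frac\pi4 .\qquad ∎$$

**Proof of Theorem 3(b).** Suppose that the optimum is equal-ripple. We show that $\delta<20/n$. Since $\delta<1$, we may assume $n>20$.

First let $\tau\le n/2$. The Bessel network has delay $\tau\big(1-(\tau x)^{2n}/|\theta_n(i\tau x)|^2\big)$, where the reverse Bessel polynomial satisfies $|\theta_n(i\tau x)|\ge(2n-1)!!$ [13]. Since $(2n-1)!!\ge(2n/e)^n$, we get $\delta\le(e/4)^{2n}<1/n$.

Now let $\tau>n/2$. The design $(x^2+4)^n$ has delay between $0.4n$ and $0.5n$ on the band. Hence $\epsilon\le\tau-0.4n$, that is, $m\ge0.4n>8$.

The function $(\tau-f)/\epsilon$ is a Chebyshev–Markov fraction with poles $z_k,\bar z_k$. On the band it therefore equals $\cos\Theta$, where [3]

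$$\Theta'(x)=\frac2{r(x)}\sum_k\operatorname{Re}\frac{\sqrt{z_k^2-1}}{z_k-x}$$

and $\sqrt{z^2-1}\sim z$ at infinity.

For fixed $x$, the function $\operatorname{Re}\big[(\sqrt{z^2-1}-ir(x))/(z-x)\big]$ is bounded and harmonic in the upper half-plane. Its boundary values are $0$ on $[-1,1]$ and $\sqrt{t^2-1}/|t-x|\le1/r(x)$ at the other real points $t$. Consequently

$$2f\le\Theta'\le2f+\frac{2n}{1-x^2}.$$

On $[-\frac12,\frac12]$, then, $\Theta$ increases by at least $2m$, and $\Theta'\le2M+3n$. Since $f-m=\epsilon(1-\cos\Theta)$, Lemma 8 gives

$$\frac\pi3\ge\int_{-1/2}^{1/2}(f-m)\,dx\ge\frac{\epsilon\,(2m-2)}{2m+4\epsilon+3n}.$$

Using $m>8$ and $3n\le7.5m$, we obtain

$$\epsilon m<\epsilon\Big(2m-2-\frac{4\pi}3\Big)\le\frac\pi3(2m+3n)<10m .$$

Thus $\epsilon<10$ and $\delta<20/n$. ∎

Theorems 1 and 3 together show that an equal-ripple network with relative error at least $20/n$ is not even a local solution of (1).

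## 7. Conclusions

For an analog network, a constant target and one band, the first-order conditions characterize the unique global minimax solution at every order. A local method that converges to a stationary point in the coefficients has therefore found the best network, and Theorem 2 provides a method that needs no starting point. The same is true for several bands when the upper tolerance is imposed on the whole axis, and for digital all-pass filters under the stated restrictions.

Two questions remain open. The first is the logarithmic gap between the two parts of Theorem 3. The second is the compensation of a nonconstant delay, as in Section 6.9 of [4], where $\mathcal A$ need not preserve $\mathcal R$. For a fixed nonconstant target, the argument for (8) still gives a test: a stationary design is globally optimal whenever the Hankel matrix $\big[\ell(x^{i+k}/Q)\big]_{i,k=0}^n$ is positive semidefinite.
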